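# Normal approximation for decompounding without conditions on the jump density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compound Poisson process of known intensity $\lambda$ is observed at equidistant times, and its jump density is to be estimated at a point. We construct a kernel type estimator that satisfies a Berry–Esseen inequality for every jump density, intensity, sample size $n$ and bandwidth $h$, also after studentization. In regular cases the error has the exact order $(nh)^{-1/2}$. For the estimator of van Es, Gugushvili and Spreij we obtain a corresponding bound for each fixed density, without their smoothness conditions. We then settle their question whether that estimator is minimax. Over a Hölder ball, at any point other than the origin, it attains the minimax rate if and only if $\lambda\le\log 2$. For larger $\lambda$ we find the exact fraction of contamination at which it breaks down.

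*Keywords:* asymptotic normality; Berry–Esseen bound; decompounding; distinguished logarithm; kernel estimation

## 1. Introduction

Consider the random sum $X=Y_1+\dots+Y_N$. The jumps $Y_j$ are independent with an unknown density $f$, and $N$ is an independent Poisson variable with known mean $\lambda$. Decompounding is the recovery of $f$ from independent copies of $X$, such as the increments of a compound Poisson process.

The problem goes back to Buchmann and Grübel [2], who estimated the distribution function. Van Es, Gugushvili and Spreij [17] introduced a kernel type estimator of $f(x)$ and proved that it is asymptotically normal. Their theorems concern one fixed density and give no rate for the normal approximation. The density must satisfy their Condition F: it lies in global Hölder and Nikol'ski classes of order $\beta$, its derivatives are integrable, and so is $|t|^\beta\phi_f(t)$, where $\phi_f$ is its characteristic function. They left open whether their estimator is minimax.

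Later work on densities has concentrated on risk bounds. Kappus [12] and Duval and Kappus [8] obtain adaptive rates under moment conditions, and Coca [5] obtains minimax rates in $L^p$, $p\ge2$, under a logarithmic moment condition. Belomestny, Morozova and Panov [1] give pointwise minimax rates for a spectral cut-off estimator. Their bounds are conditional on an event, which is certain when $\lambda<\log2$. Limit theorems for distribution functions are due to Nickl and Reiß [14] and Coca [4], and confidence intervals for Lévy densities under high-frequency sampling to Figueroa-López [9]. We know of no Berry–Esseen bound in the setting of [17], and of no result showing that the restriction on $\lambda$ cannot be removed. Both are given here.

We use the observation scheme of [17]. Sampling continues until $n$ nonzero values $Z_1,\dots,Z_n$ have been seen. These are independent with the density $g$ of $X$ given $N>0$, and
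$$1+c\,\phi_g=e^{\lambda\phi_f},\qquad c=e^\lambda-1 .$$
Let $\phi_{\rm emp}(t)=n^{-1}\sum_je^{itZ_j}$. For a kernel $w$ and a bandwidth $h$, put $w_h=h^{-1}w(\cdot/h)$ and $I=[-1/h,1/h]$. We write $\log$ for the principal logarithm. The distinguished logarithm ${\rm Log}$ of a zero-free path is its continuous logarithm that is real at $t=0$. The estimator of [17] is $\hat f_{nh}=(M_n\wedge f_{nh})\vee(-M_n)$, where $M_n\to\infty$ and
$$f_{nh}(x)=\frac1{2\pi\lambda}\int_Ie^{-itx}\,{\rm Log}\,\Psi_{nh}(t)\,dt,\qquad\Psi_{nh}(t)=1+c\,\phi_{\rm emp}(t)\phi_w(ht).\tag{1.1}$$
If $\Psi_{nh}$ has a zero, then $f_{nh}=0$.

The weak point of (1.1) is that one spurious turn of the path around zero changes ${\rm Log}$ by $2\pi i$ at all larger frequencies. We therefore choose the branch by a global fit. Let $\Psi_n=1+c\,\phi_{\rm emp}$. For $S\subset\{1,\dots,n\}$ let $\phi_S$ be the empirical characteristic function of $(Z_j)_{j\in S}$, with $\phi_\emptyset=0$, and let
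$$D(S)=\{t\in I:|\Psi_n(t)e^{-\lambda\phi_S(t)}-1|>1/2\}.$$
Let $\hat S$ be the first subset, in some fixed order, that minimizes the Lebesgue measure $|D(S)|$. For complex $\zeta$ put $\ell(\zeta)=\log(1+\zeta^\circ)$, where $\zeta^\circ$ is the point nearest to $\zeta$ in the closed disc of radius $1/2$ about zero. Our estimator is
$$\tilde f_{nh}(x)=\frac1{2\pi\lambda}\int_Ie^{-itx}\phi_w(ht)\Lambda_n(t)\,dt,\qquad\Lambda_n=\lambda\phi_{\hat S}+\ell\big(\Psi_ne^{-\lambda\phi_{\hat S}}-1\big).\tag{1.2}$$
The kernel stands outside the logarithm, as in [4, 5]. Minimum distance fitting of characteristic functions was used for Lévy processes by Neumann and Reiß [13].

Section 2 states the results. Section 3 gives examples and comments on computation. Section 4 contains the proofs.

## 2. Asymptotic properties of the estimators

For the estimator (1.2) we need only a condition on the kernel.

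**Condition W.** *The kernel $w$ is real, symmetric, continuous and integrable, $\int w=1$, and $\phi_w$ vanishes outside $[-1,1]$.*

For a given $x$ define
$$\xi(y)=\frac c{2\pi\lambda}\int_Ie^{it(y-x)}\phi_w(ht)e^{-\lambda\phi_f(t)}\,dt,\qquad\sigma^2={\rm Var}\,\xi(Z_1).$$
Let $\tilde\xi$ be the same integral with $\Lambda_n$ in place of $\lambda\phi_f$. Let $s_n(\varphi)$ denote the empirical standard deviation of $\varphi(Z_1),\dots,\varphi(Z_n)$, with divisor $n$. We estimate $\sigma$ by $\tilde\sigma=s_n(\tilde\xi)$. Finally, put
$$v_h(x)={\rm Var}\,w\Big(\frac{x-Y_1}h\Big).$$
This is positive, because $w$ is analytic and not constant.

We begin with the mean and the variance.

**Proposition 2.1.** *Under Condition W, for all $f,\lambda,h$ and $x$,*
$$\sigma^2\ge\frac{v_h(x)}{(1+\lambda)h^2}.\tag{2.1}$$
*If $n\ge e^{8\lambda}$, then, with $C$ depending only on $w$,*
$$|{\rm E}\tilde f_{nh}(x)-w_h*f(x)|+\Big|\sqrt{{\rm Var}\,\tilde f_{nh}(x)}-\frac\sigma{\sqrt n}\Big|\le\frac{Ce^{4\lambda}}{nh}.$$

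The first main result is the following.

**Theorem 2.1.** *Under Condition W there is a constant $C$, depending only on $w$, such that for every density $f$, all $\lambda,h>0$, all $n\ge1$ and all real $x,z_1,z_2$,*
$$\Big|P\Big(\sqrt n\,\big(\tilde f_{nh}(x)-w_h*f(x)\big)\le z_1\sigma+z_2\tilde\sigma\Big)-\Phi(z_1+z_2)\Big|\le\frac{C(1+|z_2|)\,e^{4\lambda}}{\sqrt{n\,v_h(x)}},\tag{2.2}$$
*where $\Phi$ is the standard normal distribution function.*

The choice $z_2=0$ gives a Berry–Esseen inequality, and $z_1=0$ gives the studentized version. Apart from the factor $e^{4\lambda}$, this is the classical bound for an ordinary kernel estimator computed from $n$ directly observed jumps. Both $f$ and $\lambda$ may vary with $n$. As with direct observations (see Hall [11]), the order cannot be improved.

**Proposition 2.2.** *Assume Condition W and $\int w^3\ne0$. Fix $\lambda$ and a bounded density $f$ that is continuous and positive at $x$. Let $h\to0$ and $nh\to\infty$. Then $h\sigma^2\to(c/\lambda)^2g(x)\int w^2$. Moreover, for $z_2=0$, the supremum over $z_1$ of the left side of (2.2) is of exact order $(nh)^{-1/2}$.*

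The limiting variance is the one found in [17]. The condition $\int w^3\neq0$ holds whenever $\phi_w\ge0$.

Smoothness is needed only to replace $w_h*f(x)$ by $f(x)$, and only at the point $x$. Let $\beta,L>0$.

**Condition W$_\beta$.** *Condition W holds, $0\le\phi_w\le1$, $w(u)=O(|u|^{-\beta-2})$ at infinity, and $\int u^jw(u)\,du=0$ for all integers $1\le j<\beta$.*

The kernel with $\phi_w(t)=(1-t^2)_+^3$, used in [17], qualifies for $\beta\le2$. Smooth flat-top kernels qualify for all $\beta$.

**Corollary 2.1.** *Assume Condition W$_\beta$ and fix $\lambda$, $x$ and $z>0$. Let $\mathcal L$ consist of all densities such that $|f(x+u)-p(u)|\le L|u|^\beta$ for $|u|\le1/L$, where $p$ is some polynomial of degree less than $\beta$ with coefficients bounded by $L$ and $p(0)\ge1/L$. Then, for all $n$ and all sufficiently small $h$,*
$$\sup_{f\in\mathcal L}\Big|P\Big(|\tilde f_{nh}(x)-f(x)|\le\frac{z\tilde\sigma}{\sqrt n}\Big)-(2\Phi(z)-1)\Big|\le C\Big(\frac1{\sqrt{nh}}+\sqrt{nh^{2\beta+1}}\Big).$$

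Away from $x$, these densities may be unbounded and may have arbitrary tails.

We now turn to the estimator $\hat f_{nh}$ of [17].

**Condition H.** *The bandwidth $h=h_n$ tends to zero and $nh\ge1$.*

**Condition M.** *$M_n=n^\alpha$ for some $\alpha>0$.*

**Theorem 2.2.** *Assume Conditions W, H and M, and let $K$ be a compact interval of positive length on which $w$ has no zero. Let $f$ be any density. If $f$ is unbounded, assume that $hM_n\to\infty$. Then there are $C=C(\lambda,w,K)$ and $n_0$ such that, for all $n\ge n_0$ and all real $x,z$,*
$$\Big|P\Big(\hat f_{nh}(x)-{\rm E}\hat f_{nh}(x)\le z\sqrt{{\rm Var}\,\hat f_{nh}(x)}\Big)-\Phi(z)\Big|\le\frac C{\sqrt{nP(Z_1\in x+hK)}}.\tag{2.3}$$

At every Lebesgue point of $g$ with $g(x)>0$, the bound is $O((nh)^{-1/2})$. Thus Theorem 2.2 of [17] holds with a rate, and without Condition F or the restriction $nh^{1+4\beta}\to0$. Theorem 2.1 of [17] follows on adding the bias bound of that paper.

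Here $n_0$ depends on $f$, and the next result shows when this is unavoidable.

**Definition 2.1.** *Let $l$ be the largest integer strictly below $\beta$. The class $\mathcal H(\beta,L)$ consists of the densities with $|f^{(l)}(y)-f^{(l)}(y')|\le L|y-y'|^{\beta-l}$ for all $y,y'$. For $f_0\in\mathcal H(\beta,L)$ and $0<\varepsilon\le1$, let*
$$\mathcal U=\{(1-\varepsilon)f_0+\varepsilon q:q\in\mathcal H(\beta,L)\}.$$

**Theorem 2.3.** *Assume Conditions W$_\beta$, H and M. Put*
$$\lambda_0=(1-\varepsilon)\lambda,\qquad\gamma=\inf_t{\rm Re}\,\phi_{f_0}(t),\qquad\kappa=e^\lambda-e^{\lambda_0}-e^{\gamma\lambda_0}.$$

(i) *Suppose that $\kappa<0$, or that $\varepsilon=1$ and $\lambda=\log2$. Then (2.3) holds with $C$ and $n_0$ independent of $f\in\mathcal U$, and*
$$\sup_x\sup_{f\in\mathcal U}{\rm E}\big(\hat f_{nh}(x)-f(x)\big)^2=O\Big(h^{2\beta}+\frac1{nh}\Big).$$

(ii) *Suppose that $\kappa>0$. Then, for every $x\ne0$,*
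$$\sup_{f\in\mathcal U}P\big(|\hat f_{nh}(x)|=M_n\big)\to1 .$$

In case (ii) the estimator is not uniformly consistent, and no centering and scaling make it uniformly asymptotically normal. The origin is excluded because the imaginary part of the logarithm cancels in $f_{nh}(0)$.

For $\varepsilon=1$ we have $\kappa=e^\lambda-2$, which answers the question of [17].

**Corollary 2.2.** *Assume Conditions W$_\beta$ and M, and let $x\neq0$. If $\lambda\le\log2$ and $h=n^{-1/(2\beta+1)}$, then $\hat f_{nh}(x)$ attains the minimax rate $n^{-2\beta/(2\beta+1)}$ for the mean squared error over $\mathcal H(\beta,L)$. If $\lambda>\log2$, its maximal mean squared error tends to infinity for every bandwidth satisfying Condition H.*

*Remark 2.1.* For $\varepsilon=1$, the densities constructed for (ii) are Schwartz functions. Any fixed number of their derivatives can be made arbitrarily small in the supremum and $L^2$ norms. Hence the failure persists under Condition F of [17], whatever the Hölder and Nikol'ski constants.

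## 3. Examples and numerical aspects

Since $-1\le\gamma\le0$, the number $\kappa$ increases with $\varepsilon$. For $\lambda>\log2$ it changes sign at a unique $\varepsilon^*\in(0,1)$. If ${\rm Re}\,\phi_{f_0}\ge0$, as for a centered normal density, then
$$\varepsilon^*=-\lambda^{-1}\log(1-e^{-\lambda}).$$
For $\lambda=1,2,3,5$ this is about $0.46$, $0.073$, $0.017$ and $0.0014$. The value $\lambda=0.3$ in the simulations of [17] is in the safe range. The harmful contamination consists mainly of very large jumps, whose size we do not quantify. The boundary case $\varepsilon=\varepsilon^*$ is not decided here.

If $D(S)$ is empty for some $S$, then $\Lambda_n$ is the distinguished logarithm of $\Psi_n$. In that case (1.2) can be evaluated by the fast Fourier transform, as in [17]. In general the definition involves a search over $2^n$ subsets. We claim neither that this is computationally efficient nor that the factor $e^{4\lambda}$ in (2.2) is optimal.

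## 4. Proofs

We write $\|\cdot\|_p$ for the $L^p(P)$ norm when $p<\infty$, and $\|\cdot\|_\infty$ for the supremum of a function. By Hoeffding's inequality, a mean of $k$ independent variables in the unit disc deviates from its expectation by more than $\delta$ with probability at most $4e^{-k\delta^2/4}$.

The first lemma says that a Fourier transform cannot pass between two levels without spending time between them. Quantitative intermediate value theorems of this kind were proved on $\mathbb Z/p\mathbb Z$ by Green and Konyagin [10] and Sanders [15]. We give a direct proof on the line, by an energy increment similar to that in margin bounds for the perceptron.

**Lemma 4.1.** *Let $u(t)={\rm Im}\int e^{ity}\mu(dy)$, where $\mu$ is a complex measure of total variation at most $M$. Put $G=\{t\in I:u(t)>2\}$ and $G_0=\{t\in I:2<u(t)\le5\}$. If $|G|\le|I|/2$, then $|G|\le36e^{5M^2/4}|G_0|$.*

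**Proof.** We first show that every interval $J\subset I$ with $|G\cap J|=|J|/2$ satisfies
$$|J|\le36e^{5M^2/4}|G_0\cap J|.\tag{4.1}$$
An affine change of $t$ preserves the hypothesis on $u$, so take $J=[0,1]$. For $F\subset[0,1/4]$ of positive measure, put $e_F(y)=|F|^{-1}\int_Fe^{isy}ds$. Its norm in $L^2(|\mu|)$ satisfies $\|e_F\|^2\le M$.

Suppose that $|F|\ge9|G_0\cap J|$. The function
$$p(\tau)=|\{s\in F:s+\tau\in G\}|/|F|$$
is continuous, and its average over $[0,3/4]$ lies in $[1/3,2/3]$. Choose $\tau\in[0,3/4]$ with $p=p(\tau)\in[1/3,2/3]$. Let $F_+=\{s\in F:s+\tau\in G\}$ and $F_-=F\setminus F_+$.

On $F_-+\tau$ we have $u\le2$. On $F_++\tau$ we have $u>2$, and $u>5$ on at least two thirds of this set. So the averages of $u$ over the two sets differ by at least $2$, and the Cauchy–Schwarz inequality gives $\|e_{F_+}-e_{F_-}\|^2\ge4/M$. Since $e_F=pe_{F_+}+(1-p)e_{F_-}$,
$$p\|e_{F_+}\|^2+(1-p)\|e_{F_-}\|^2=\|e_F\|^2+p(1-p)\|e_{F_+}-e_{F_-}\|^2\ge\|e_F\|^2+\frac8{9M}.$$
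Replacing $F$ by a suitable one of $F_\pm$ therefore raises $\|e_F\|^2$ by at least $8/(9M)$, and keeps at least a third of the measure. Starting from $F=[0,1/4]$, this can be done at most $9M^2/8$ times. When the process stops,
$$9|G_0\cap J|>|F|\ge\tfrac14\,3^{-9M^2/8}.$$
As $\frac98\log3<\frac54$, this proves (4.1).

Discard the endpoints of $I$, so that $G$ is open. For $t\in G$, the proportion of $G$ in $I\cap(t-r,t+r)$ is continuous in $r$. It equals $1$ for small $r$ and is at most $1/2$ for large $r$. Hence $t$ lies in an open interval $J$ with $|G\cap J|=|J|/2$. A compact subset of $G$ is covered by finitely many such intervals, and in a minimal subcover no point is covered more than twice. By (4.1), its measure is at most $\frac12\sum|J|\le36e^{5M^2/4}|G_0|$. The lemma follows by inner regularity. □

The second lemma rests on Theorem 2.1 of Chen and Shao [3], which we use in the following form. Let $W=\sum_jW_j$, where $W_j$ is a centered function of $Z_j$ and ${\rm E}W^2=1$. Let $\Delta$ be a function of the sample. A superscript $(j)$ indicates that $Z_j$ has been replaced by an independent copy $Z_j'$. Then
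$$\sup_z|P(W+\Delta\le z)-\Phi(z)|\le6.1\sum_j{\rm E}|W_j|^3+\|\Delta\|_2+\sum_j\|W_j\|_2\|\Delta-\Delta^{(j)}\|_2.\tag{4.2}$$

**Lemma 4.2.** *Let $a,b$ be bounded measurable functions on $I$ with $a(-t)=\overline{a(t)}$ and $b(-t)=\overline{b(t)}$. Put $\zeta_n=b(\phi_{\rm emp}-\phi_g)$ and*
$$\xi(y)=\int_Iab\,e^{ity}dt,\qquad\xi^*(y)=\int_Iab\,e^{-\ell(\zeta_n)}e^{ity}dt,\qquad\sigma^2={\rm Var}\,\xi(Z_1).$$
*Suppose that a number $B$ and real random variables $T,\tilde\sigma$ satisfy*
$$\int_I|a|(|b|+|b|^2)\le B,\qquad\Big\|T-\int_Ia\,\ell(\zeta_n)\Big\|_2\le\frac B{n^2},\qquad\|\tilde\sigma-s_n(\xi^*)\|_2\le\frac B{n^2}.$$
*Then, with an absolute constant $C$,*
$$|{\rm E}T|+\big|\sqrt{{\rm Var}\,T}-\sigma/\sqrt n\big|\le CB/n.\tag{4.3}$$
*If $\sigma>0$ and $\rho=B/(\sigma\sqrt n)$, then also*
$$|P(\sqrt n\,T\le z_1\sigma+z_2\tilde\sigma)-\Phi(z_1+z_2)|\le C(1+|z_2|)\rho.\tag{4.4}$$

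**Proof.** The function $\ell$ is $2$-Lipschitz. Treating the cases $\max(|\zeta|,|\zeta'|)\le1/2$ and $>1/2$ separately, we find that $r(\zeta)=\ell(\zeta)-\zeta$ satisfies
$$|r(\zeta)-r(\zeta')|\le6\max(|\zeta|,|\zeta'|)\,|\zeta-\zeta'|.$$
Also $\|\zeta_n(t)\|_p\le C_p|b(t)|n^{-1/2}$ and $|\zeta_n-\zeta_n^{(j)}|\le2|b|/n$. By Minkowski's inequality, $Q=\int_Ia\,r(\zeta_n)$ therefore satisfies
$$\|Q\|_p\le C_pB/n,\qquad\|Q-Q^{(j)}\|_2\le CBn^{-3/2}.\tag{4.5}$$
Since $\int_Ia\zeta_n=n^{-1}\sum_j(\xi(Z_j)-{\rm E}\xi(Z_j))$, this gives (4.3).

For (4.4) we may assume $\rho\le1$. As $|\xi|\le B$, we have $\rho\ge n^{-1/2}$. The function $e^{-\ell}$ is bounded by $2$ and is $4$-Lipschitz. Hence
$$\|\xi^*\|_\infty\le2B,\qquad\big\|\,\|\xi^*-\xi\|_\infty\big\|_2\le\frac{4B}{\sqrt n},\qquad\|\xi^*-\xi^{*(j)}\|_\infty\le\frac{8B}n.$$
The bound $|\xi|\le B$ also gives $\|s_n^2(\xi)-\sigma^2\|_2\le4B\sigma/\sqrt n$. Since $s_n$ is a seminorm dominated by the supremum norm, it follows that $\|s_n(\xi^*)-\sigma\|_2\le8\rho\sigma$.

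Put $\tau=\max(s_n(\xi^*),\sigma/2)$. This is a $\sigma^{-1}$-Lipschitz function of
$$s_n^2(\xi^*)=\frac1{2n^2}\sum_{j,k}\big(\xi^*(Z_j)-\xi^*(Z_k)\big)^2.$$
Replace the evaluation point $Z_j$ by $Z_j'$ while keeping the function $\xi^*$. The last expression changes by at most $8Bn^{-1}|\xi^*(Z_j)-\xi^*(Z_j')|$, whose $L^2$ norm is at most $CB\sigma/n$. Replacing $\xi^*$ by $\xi^{*(j)}$ afterwards changes the standard deviation by at most $8B/n$. Thus $\|\tau-\tau^{(j)}\|_2\le CB/n$.

Now let
$$W_j=\frac{\xi(Z_j)-{\rm E}\xi(Z_j)}{\sigma\sqrt n},\qquad\Delta=\frac{\sqrt n\,Q}\sigma-z_2\Big(\frac\tau\sigma-1\Big).$$
Then $\sum_j{\rm E}|W_j|^3\le2\rho$, and both $\|\Delta\|_2$ and $\sqrt n\|\Delta-\Delta^{(j)}\|_2$ are at most $C(1+|z_2|)\rho$. So the right side of (4.2) is at most $C(1+|z_2|)\rho$.

The event in (4.4) is $\{W+\Delta+\Delta'\le z_1+z_2\}$, where
$$\sigma\Delta'=\sqrt n\Big(T-\int_Ia\,\ell(\zeta_n)\Big)-z_2(\tilde\sigma-\tau).$$
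By Chebyshev's inequality,
$$P\big(|\Delta'|>(1+|z_2|)\rho\big)\le n^{-2}+n^{-3}+P\big(s_n(\xi^*)<\sigma/2\big)\le C\rho .$$
Since $\Phi$ is Lipschitz, (4.4) follows. □

**Proof of Proposition 2.1 and Theorem 2.1.** *The bound (2.1).* From ${\rm E}e^{itX}=e^{\lambda\phi_f(t)-\lambda}$ we get
$${\rm E}\xi(X+y)=\lambda^{-1}(1-e^{-\lambda})w_h(x-y).$$
Let $\varphi(y)=w_h(x-y)-w_h*f(x)$ and $V=\sum_{j\le N}\varphi(Y_j)$. Let $Y$ have density $f$ and be independent of $X$. Conditioning on $N$ gives
$${\rm E}[\xi(X)V]=\lambda{\rm E}[\xi(X+Y)\varphi(Y)]=(1-e^{-\lambda}){\rm E}\varphi^2(Y).$$
Given $N>0$, the variable $V$ thus has mean zero, covariance ${\rm E}\varphi^2(Y)$ with $\xi(X)$, and variance
$$\lambda(1-e^{-\lambda})^{-1}{\rm E}\varphi^2(Y)\le(1+\lambda){\rm E}\varphi^2(Y).$$
Since ${\rm E}\varphi^2(Y)=v_h(x)/h^2$, the Cauchy–Schwarz inequality yields (2.1).

Because $v_h(x)\le\|w\|_\infty^2$, inequality (2.2) is trivial for $n<e^{8\lambda}$. From now on let $n\ge e^{8\lambda}$. We shall apply Lemma 4.2 with
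$$a(t)=\frac{e^{-itx}\phi_w(ht)}{2\pi\lambda},\qquad b=ce^{-\lambda\phi_f},\qquad T=\tilde f_{nh}(x)-w_h*f(x).$$
Then $\Psi_n=e^{\lambda\phi_f}(1+\zeta_n)$ and $|b|\le ce^\lambda\le e^{2\lambda}$.

*A good subset exists.* Put $p_n=4\exp(-ne^{-4\lambda}/64)$. Hoeffding's inequality gives $P(|\zeta_n(t)|>1/4)\le p_n$ for each $t$.

Let $S^*$ index the observations that consist of exactly one jump. Its size is binomial with success probability $\lambda/c\ge e^{-\lambda}$. Given $S^*$, these observations are independent with density $f$. Therefore
$$P\big(\lambda|\phi_{S^*}(t)-\phi_f(t)|>\tfrac18\big)\le4{\rm E}\exp\Big(-\frac{\#S^*}{256\lambda^2}\Big)\le4\exp\Big(-\frac{ne^{-\lambda}}{1+256\lambda^2}\Big)\le p_n,$$
using $1+256\lambda^2\le64e^{3\lambda}$. If neither deviation occurs, then $t\notin D(S^*)$, because $\frac54e^{1/8}-1<\frac12$. As $|D(\hat S)|\le|D(S^*)|$, the set
$$D=D(\hat S)\cup\{t\in I:|\zeta_n(t)|>1/2\}$$
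satisfies ${\rm E}|D|\le3p_n|I|$.

*The branch is correct outside a small set.* Let $\Theta=\Lambda_n-\lambda\phi_f-\ell(\zeta_n)$ and $u=\lambda\,{\rm Im}(\phi_{\hat S}-\phi_f)$. Outside $D$, both $\Lambda_n$ and $\lambda\phi_f+\ell(\zeta_n)$ are logarithms of $\Psi_n$, so $\Theta\in2\pi i\mathbb Z$. Moreover $|{\rm Im}\,\Theta-u|\le\pi/3$, because $|{\rm Im}\,\ell|\le\pi/6$. Within $I$ we thus have
$$\{2<u\le5\}\subset D,\qquad D':=\{\Theta\ne0\}\subset D\cup\{|u|>2\}.$$
The function $u$ is odd, so $\{u>2\}$ fills at most half of $I$. Lemma 4.1 with $M=2\lambda$ gives $|D'|\le73e^{5\lambda^2}|D|$. Since $ne^{-4\lambda}\ge\sqrt n$ and $\lambda\le\frac18\log n$, we obtain, with an absolute constant,
$${\rm E}|D'|^2\le|I|\,{\rm E}|D'|\le219e^{5\lambda^2}p_n|I|^2\le Cn^{-4}h^{-2}.$$

*Conclusion.* If $\lambda\le1/10$, then $2ce^\lambda<1/2$ and $|u|<2$, so $D$ and $D'$ are empty. Otherwise $|\Theta|/\lambda\le2+20\log2$. In both cases
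$$\Big|T-\int_Ia\,\ell(\zeta_n)\Big|\le C|D'|,\qquad|\tilde\sigma-s_n(\xi^*)|\le\|\tilde\xi-\xi^*\|_\infty\le Ce^{2\lambda}|D'|.$$
Since $c/\lambda\le2e^\lambda/(1+\lambda)$, the hypotheses of Lemma 4.2 hold with $B=Ce^{4\lambda}/((1+\lambda)h)$, where $C$ depends only on $w$. Now (4.3) completes the proof of the proposition, and (4.4) with (2.1) gives (2.2). □

**Proof of Proposition 2.2.** We have $v_h(x)\sim hf(x)\int w^2$, so the upper bound follows from Theorem 2.1.

Expanding $e^{-\lambda\phi_f}$ in its power series shows that $\xi(y)=(c/\lambda)w_h(x-y)+O(1)$ uniformly in $y$. The density $g$ is bounded, and it is continuous and positive at $x$. This gives the limit of $h\sigma^2$. In the notation of Lemma 4.2, it also gives
$$n|{\rm E}W_1^3|\asymp(nh)^{-1/2},\qquad n{\rm E}W_1^4=O((nh)^{-1}).$$
Let $\mathcal N$ be standard normal, and choose a smooth compactly supported $\psi$ with ${\rm E}\psi'''(\mathcal N)\ne0$. Replace the $W_j$ one at a time by normal variables of the same variance, expanding $\psi$ to fourth order. The intermediate sums converge in law to $\mathcal N$ uniformly in $j$. Hence
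$${\rm E}\psi(W)-{\rm E}\psi(\mathcal N)=\frac n6{\rm E}W_1^3\,\big({\rm E}\psi'''(\mathcal N)+o(1)\big)+O((nh)^{-1}).\tag{4.6}$$

Next, $r(\zeta)=-\zeta^2/2+O(|\zeta|^3)$ on the whole complex plane. The cubic term contributes $O(n^{-3/2}h^{-1})$ to ${\rm E}|Q|$. For the quadratic term,
$$\int_Ia\zeta_n^2=n^{-2}\sum_{j,j'}k_0(Z_j,Z_{j'}),$$
where $k_0(y,y')$ is $k(y+y')$ centered in both variables and $k(y)=\int_Iab^2e^{ity}dt$. Plancherel's theorem gives $\int k^2=O(1/h)$. The variables $Z_1+Z_2$ and $2Z_1$ have bounded densities, so every summand has second moment $O(1/h)$. The terms with $j<j'$ are orthogonal. Thus ${\rm E}|\int_Ia\zeta_n^2|=O(n^{-1}h^{-1/2})$.

It follows that ${\rm E}|\sqrt n\,T/\sigma-W|=o((nh)^{-1/2})$. By (4.6), $|{\rm E}\psi(\sqrt n\,T/\sigma)-{\rm E}\psi(\mathcal N)|$ has exact order $(nh)^{-1/2}$. This quantity is at most $\int|\psi'|$ times the supremum in the proposition. □

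**Proof of Corollary 2.1.** We have $\int w_hp=p(0)=f(x)$. In the integral $\int w_h(u)(f(x+u)-p(u))\,du$, the range $|u|\le1/L$ contributes $O(h^\beta)$. The remaining range contributes $O(h^{\beta+1})$, because there $|w_h(u)|\le Ch^{\beta+1}|u|^{-\beta-2}$. So $w_h*f(x)-f(x)=O(h^\beta)$ uniformly over $\mathcal L$.

Also $f\ge1/(2L)$ on a fixed neighbourhood of $x$. Hence, for small $h$,
$$v_h(x)={\rm E}w^2\big((x-Y_1)/h\big)-O(h^2)\ge h/C.$$
Apply (2.2) with $z_2=\pm z$ and $z_1=\sqrt n(f(x)-w_h*f(x))/\sigma$, which is $O(\sqrt{nh^{2\beta+1}})$ by (2.1). By continuity of $\Phi$, (2.2) also holds with strict inequality in the event, and the result follows. □

For the remaining proofs we split the jumps into two kinds. Suppose that $\lambda f=\nu_0+\nu_1$ with $\nu_0,\nu_1\ge0$. Then $X$ is the sum of two independent compound Poisson variables with Lévy densities $\nu_0$ and $\nu_1$. Call an observation *marked* if it contains a jump from $\nu_1$, and let $m$ be the number of marked observations. Put
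$$A(t)=\exp\Big(\int e^{ity}\nu_0(y)\,dy\Big),\qquad A_n(t)=1+\frac cn\phi_w(ht)\sum_{j\text{ unmarked}}e^{itZ_j}.$$
The next lemma is a variant of a result of Csörgő and Totik [6].

**Lemma 4.3.** *Assume Conditions W and H. For given $\lambda$ and $\nu_0$, the law of $(A_n,m)$ does not depend on $\nu_1$. We have $c\,{\rm E}m/n=e^\lambda-A(0)$ and $\sup_I|{\rm E}A_n-A|\to0$. For every $\delta>0$, the probability that*
$$\sup_I|A_n-A|+|cm/n-e^\lambda+A(0)|>\delta$$
*is exponentially small in $n$.*

**Proof.** A direct computation gives ${\rm E}[e^{itZ_1};Z_1\text{ unmarked}]=(A(t)-1)/c$. This proves the assertions on the law and on ${\rm E}m$. By the Riemann–Lebesgue lemma, ${\rm E}A_n-A=(A-1)(\phi_w(h\,\cdot)-1)$ tends to zero uniformly.

Hoeffding's inequality controls $m$. To control $A_n-{\rm E}A_n$, fix $y_0$ such that $P(Z_1\text{ unmarked},|Z_1|>y_0)$ is sufficiently small. The terms with $|Z_j|>y_0$ are bounded through their number, which is binomial. The remaining sum and its expectation are Lipschitz in $t$, with a constant independent of $n$. Since $I\subset[-n,n]$, it suffices to apply Hoeffding's inequality at $O(n)$ grid points. □

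**Proof of Theorem 2.2.** Put $\Psi_h={\rm E}\Psi_{nh}$. We use Lemma 4.2 and its notation with
$$a(t)=\frac{e^{-itx}}{2\pi\lambda},\qquad b(t)=\frac{c\,\phi_w(ht)}{\Psi_h(t)},$$
so that $\Psi_{nh}=\Psi_h(1+\zeta_n)$. For large $n$ the following two properties hold on $I$.

(P1) $|\Psi_h|$ is bounded away from zero, and ${\rm Log}\,\Psi_h=\lambda\phi_f+\log(\Psi_he^{-\lambda\phi_f})$.

(P2) Outside an event of exponentially small probability, $\Psi_{nh}$ has no zero, ${\rm Log}\,\Psi_{nh}={\rm Log}\,\Psi_h+\log(1+\zeta_n)$, and $\int_I|\log(1+\zeta_n)|^2\le Cn^2$.

Indeed, apply Lemma 4.3 with $\nu_1=0$. Outside an exponentially unlikely event, and with $r_*=1/2$,
$$\frac{e^{\lambda\phi_f}}A,\quad\frac{\Psi_h}A,\quad\frac{\Psi_{nh}}A\quad\text{all map }I\text{ into }\{\zeta:|\zeta-1|\le r_*\}.\tag{4.7}$$
For any fixed $r_*<1$, (4.7) implies (P1) and (P2). To see this, note that each of the three distinguished logarithms equals ${\rm Log}\,A$ plus a bounded principal logarithm with imaginary part in $(-\pi/2,\pi/2)$. In the present case $|\Psi_h|\ge e^{-\lambda}/2$.

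Put $f_h(x)=\int_Ia\,{\rm Log}\,\Psi_h$. We have
$$\Psi_he^{-\lambda\phi_f}=1+(e^{-\lambda\phi_f}-1)(1-\phi_w(ht)).$$
By (P1) it follows that ${\rm Log}\,\Psi_h=\lambda\phi_f\phi_w(ht)+O(|\phi_f|^2|1-\phi_w(ht)|)$. Hence
$$|f_h(x)-w_h*f(x)|\le C\int_I|\phi_f(t)|^2|1-\phi_w(ht)|\,dt.\tag{4.8}$$

Let $V=f_h(x)+\int_Ia\,\ell(\zeta_n)$, and let $[V]$ be its truncation at $\pm M_n$. When the assertions of (P2) hold, the Cauchy–Schwarz inequality gives
$$|\hat f_{nh}(x)-[V]|^2\le Cn^2\,|\{t\in I:|\zeta_n(t)|>1/2\}|.$$
The expectation of the right side is exponentially small, by Hoeffding's inequality. On the exceptional event the difference is at most $2M_n$. So $\|\hat f_{nh}(x)-[V]\|_2$ is exponentially small.

We next remove the truncation. Always $|V|\le C/h$, so $[V]=V$ for large $n$ if $hM_n\to\infty$. If instead $f$ is bounded, then $f_h(x)=O(1)$ by (4.8), and Plancherel's theorem gives
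$$\sigma^2\le\|f\|_\infty\int\xi^2=O(1/h).\tag{4.9}$$
By Rosenthal's inequality, (4.5) and $nh\ge1$, all moments of $V$ are then bounded. Hence
$$\|V-[V]\|_2\le M_n^{1-p}\|V\|_{2p}^p=o(n^{-2})$$
for large $p$.

In both cases Lemma 4.2 applies, for large $n$ and all $x$, to $T=\hat f_{nh}(x)-f_h(x)$, with $\tilde\sigma=s_n(\xi^*)$ and $B=C(\lambda,w)/h$.

Finally, $|1/\Psi_h-1|\le C|\phi_g|$, so for all $x$ and $y$,
$$\Big|\frac{\lambda h}c\big(\xi(y)-{\rm E}\xi(Z_1)\big)-w\Big(\frac{y-x}h\Big)\Big|\le Ch\int_I|\phi_g|.\tag{4.10}$$
The right side tends to zero by the Riemann–Lebesgue lemma. Hence $h^2\sigma^2\ge P(Z_1\in x+hK)/C$ for large $n$, and $\rho$ is bounded by a multiple of the right side of (2.3). Use (4.4) with $z_2=0$. By (4.3), passing to the exact mean and standard deviation changes the standardized location and scale by $O(\rho)$. This changes $\Phi$ by $O(\rho)$ uniformly, which proves (2.3). □

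**Proof of Theorem 2.3(i).** Taylor's formula gives $\|w_h*f-f\|_\infty\le Ch^\beta$ on $\mathcal H(\beta,L)$. Taking $h=1$ shows that this class is uniformly bounded. It is convex, so it contains $\mathcal U$. We verify (P1) and (P2) uniformly over $\mathcal U$.

Let $\kappa<0$ and take $\nu_0=\lambda_0f_0$. Then $|A|\ge e^{\gamma\lambda_0}>e^\lambda-e^{\lambda_0}$. On the other hand,
$$|e^{\lambda\phi_f}-A|\le e^\lambda-e^{\lambda_0},\qquad|\Psi_h-{\rm E}A_n|\le e^\lambda-e^{\lambda_0},\qquad|\Psi_{nh}-A_n|\le cm/n.$$
Lemma 4.3 now gives (4.7) with some $r_*<1$, uniformly in $q$.

Let $\lambda=\log2$, so that $c=1$. The function $\Psi_h$ is a convex combination of $1$ and $e^{\lambda\phi_f}$. Thus both $\Psi_h$ and $e^{\lambda\phi_f}$ have real part at least $\frac12\cos(\log2)$, which gives (P1).

Further, $|\Psi_{nh}-1|\le1$. A zero of $\Psi_{nh}$ would force $e^{itZ_1}=e^{itZ_2}=-1$, and so $Z_1/Z_2$ would be rational. Hence ${\rm Re}\,\Psi_{nh}>0$ on $I$ almost surely, and the logarithms are principal. Also
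$${\rm Re}\,\Psi_{nh}(t)\ge\frac{1+\cos tZ_1}{2n}.$$
The averages of $\log^2(1+\cos s)$ over intervals centered at zero are bounded. Therefore $\int_I|\log(1+\zeta_n)|^2\le Ch^{-1}\log^2n$, and (P2) holds.

The rest of the proof of Theorem 2.2 is now uniform over $\mathcal U$. Indeed, the densities are uniformly bounded, and the right side of (4.10) is $O(\sqrt h)$ by the Cauchy–Schwarz inequality. This proves the first assertion.

By (4.3) and (4.9), $\|\hat f_{nh}(x)-f_h(x)\|_2=O((nh)^{-1/2})$. Since $\phi_w\le1$, the integral in (4.8) is at most
$$\int_{\mathbb R}|\phi_f(t)|^2(1-\phi_w(ht))\,dt=2\pi\int f\,(f-w_h*f)=O(h^\beta).$$
Hence $f_h(x)-f(x)=O(h^\beta)$, and the risk bound follows. □

For part (ii) we adapt Weyl's computation of the mean motion of an exponential sum [18] to varying coefficients. Let $\Sigma_m$ denote a sum of $m$ independent uniform points on the unit circle.

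**Lemma 4.4.** *Fix $h>0$, $m\ge5$ and real numbers $V_1,\dots,V_m$. On $[0,1/h]$, let $A_*$ and $d$ be continuously differentiable, with $d\ge0$, $A_*$ complex and zero-free, and $A_*(0)>0$. Let $U=(U_1,\dots,U_m)$ have a bounded density with compact support. Put*
$$\Gamma_R(t)=A_*(t)+d(t)\sum_{j=1}^me^{it(V_j+RU_j)},\qquad p(t)=P\big(d(t)|\Sigma_m|>|A_*(t)|\big).$$
*For each $R\ge1$, almost surely $\Gamma_R$ has no zero. For every continuous $\chi$, as $R\to\infty$,*
$$\frac1R\int_0^{1/h}\chi\,\frac{\Gamma_R'}{\Gamma_R}\,dt\longrightarrow\frac im\sum_{j=1}^mU_j\int_0^{1/h}\chi p\,dt\quad\text{in probability.}$$

**Proof.** Constants in this proof may depend on everything except $R$ and $t$. Since $|\Gamma_R'|\le CR$, there is $t_0>0$ such that $|\Gamma_R(t)|\ge A_*(0)/2$ for $t\le t_0/R$. For $t\ge t_0/R$, the vector $\theta(t)=t(V+RU)$ modulo $2\pi$ has a density on the torus bounded by $C(1+1/(tR))^m\le C'$.

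The characteristic function of $\Sigma_m$ is $J_0(|\cdot|)^m$, with $J_0$ the Bessel function. It is integrable on the plane for $m\ge5$, so $\Sigma_m$ has a bounded density. Treating the cases $md\le|A_*|/2$ and $md>|A_*|/2$ separately, we see that ${\rm E}|A_*(t)+d(t)\Sigma_m|^{-3/2}$ is bounded in $t$. Consequently
$$\sup_{R\ge1}{\rm E}\int_0^{1/h}|\Gamma_R|^{-3/2}dt<\infty.\tag{4.11}$$
A zero of the Lipschitz function $\Gamma_R$ would make the integral infinite. This proves the first claim.

Next,
$$\frac{\Gamma_R'(t)}{R\,\Gamma_R(t)}=H(t,\theta(t))+O\Big(\frac1{R|\Gamma_R(t)|}\Big),\qquad H(t,\theta)=\frac{i\,d(t)\sum_jU_je^{i\theta_j}}{A_*(t)+d(t)\sum_je^{i\theta_j}}.$$
The error term is negligible by (4.11). Multiply $H$ by $\min(1,|\text{denominator}|/\delta)^2$, which makes it continuous. By (4.11), this changes $\int\chi(t)H(t,\theta(t))\,dt$ by $O(\delta^{1/2})$ in $L^1(P)$, uniformly in $R$. The same bound holds when $\theta$ is averaged over the torus.

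For a continuous integrand, the integral along $\theta(t)$ converges almost surely to the integral of the torus average. By the Stone–Weierstrass theorem it is enough to check this for $\chi(t)e^{ik\cdot\theta}$ with $k\in\mathbb Z^m\setminus\{0\}$. There it follows from the Riemann–Lebesgue lemma, because $k\cdot U\ne0$ almost surely.

Letting $\delta\to0$, it remains to find the torus average of $H$. By symmetry it equals
$$\frac im\sum_jU_j\;{\rm E}\frac{d\Sigma_m}{A_*+d\Sigma_m}.$$
By rotation invariance of $\Sigma_m$ and Cauchy's integral formula, the expectation is $p(t)$. □

**Proof of Theorem 2.3(ii).** The contamination will have two parts. A distant part makes the path wind. A small fixed part concentrates the winding near one frequency, so that its effect cannot cancel in (1.1).

*Construction.* Since $\kappa>0$, there is $\eta\in(0,\varepsilon)$ with
$$\omega:=e^\lambda-e^{\lambda_0+\lambda\eta}>e^{\gamma\lambda_0}.$$
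The set $\{s>0:\lambda_0{\rm Re}\,\phi_{f_0}(s)<\gamma\lambda_0+\lambda\eta/2\}$ is open and nonempty. As $x\ne0$, it contains points $s_1,s_2$ with $\cos s_1x\ne\cos s_2x$.

Let $k$ be a Schwartz density with $\phi_k\ge0$ supported in $[-1,1]$. For example, take $\phi_k$ proportional to the convolution square of an even nonnegative smooth bump. For $s\in\{s_1,s_2\}$ and $0<\delta<s/2$, put
$$k_s(y)=(1-\cos sy)\,\delta k(\delta y),\qquad J_s=[s-\delta,s+\delta].$$
For $t\ge0$ we have $\phi_{k_s}(t)=\phi_k(t/\delta)-\frac12\phi_k((t-s)/\delta)$, so $k_s$ is a density. It is $O(\delta)$ uniformly, and so is each of its derivatives.

Fix $\delta$ so small that both $k_s$ lie in $\mathcal H(\beta,L)$, and that the images of $J_{s_1}$ and $J_{s_2}$ under $t\mapsto\cos tx$ are at a positive distance $2\delta_0$. For each $n$, one of the two choices of $s$ satisfies
$$|\cos tx-\cos(x/h)|\ge\delta_0\qquad\text{for all }t\in J_s.\tag{4.12}$$
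Treating two subsequences separately, we may regard $s$ as fixed.

Let $q_1$ be a smooth density supported in $[1,2]$, and let $q_R=R^{-1}q_1(\cdot/R)$. For large $R$,
$$f=(1-\varepsilon)f_0+\eta k_s+(\varepsilon-\eta)q_R\in\mathcal U.$$
Take $\nu_1=\lambda(\varepsilon-\eta)q_R$. We can realize the samples for all $R$ together as $Z_j=V_j+RU_j$, where $V_j$ is the sum of the jumps from $\nu_0$, and $U_j>0$ exactly for the marked observations. Condition on the $V_j$ and on the numbers of jumps from $\nu_1$. This fixes $A_n$ and $m$. The positive $U_j$ are then independent with bounded, compactly supported densities. Moreover $\Psi_{nh}=\Gamma_R$, with $A_*=A_n$ and $d(t)=c\,\phi_w(ht)/n$. These functions are continuously differentiable by Condition W$_\beta$.

*Localization of the winding.* By construction $|A(s)|<e^{\gamma\lambda_0}$, whereas $|A(t)|\ge e^{\gamma\lambda_0}$ for $t\ge0$ outside $J_s$. Choose $r_1,r_2$ with
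$$|A(s)|/\omega<r_1<r_2<e^{\gamma\lambda_0}/\omega<1.$$
Choose a compact interval $J'\subset J_s$ around $s$ on which $|A|<r_1\omega$. By Lemma 4.3 there is an event $\Omega_n$, determined by the conditioning variables and with $P(\Omega_n)\to1$, on which $A_n$ has no zero in $I$, $m\ge\omega n/(2c)$, and
$$|A_n|\le r_1md\ \text{ on }J',\qquad|A_n|\ge r_2md\ \text{ on }[0,1/h]\setminus J_s.$$
The function $\cos tx-\cos(x/h)$ has constant sign on $J_s$ by (4.12), and $1/h\le n$. So on $\Omega_n$, with $m$ regarded as fixed,
$$\Big|\int_0^{1/h}\big(\cos tx-\cos(x/h)\big)p(t)\,dt\Big|\ge\delta_0|J'|\,P(|\Sigma_m|>r_1m)-2n\,P(|\Sigma_m|>r_2m).\tag{4.13}$$

By Cramér's theorem in the plane ([7], Theorem 2.2.30), for $0<r<1$,
$$\frac1m\log P(|\Sigma_m|>rm)\to-\sup_\tau\big(\tau r-\log{\rm E}e^{\tau\cos\theta}\big),$$
with $\theta$ uniform on $[0,2\pi]$. The supremum is finite and convex in $r\in[0,1)$ and vanishes only at zero, so it is strictly increasing. Hence the right side of (4.13) is positive on $\Omega_n$ for all large $n$.

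*Conclusion.* Fix such an $n$. Substituting ${\rm Log}\,\Gamma_R(t)=\lambda+\int_0^t\Gamma_R'/\Gamma_R$ in (1.1) gives
$$f_{nh}(x)=\frac1{\pi\lambda}{\rm Re}\Big(\lambda\chi(0)+\int_0^{1/h}\chi\,\frac{\Gamma_R'}{\Gamma_R}\,dt\Big),\qquad\chi(t)=\int_t^{1/h}e^{-iux}du.$$
Here ${\rm Re}(i\chi(t))=(\cos tx-\cos(x/h))/x$. By Lemma 4.4 and (4.13), on $\Omega_n$ the ratio $f_{nh}(x)/R$ converges in probability to a nonzero limit as $R\to\infty$. For $R$ large enough we therefore have
$$P(|\hat f_{nh}(x)|=M_n)\ge P(\Omega_n)-1/n,$$
which proves (ii). □

**Proof of Corollary 2.2.** By Theorem 2.3 with $\varepsilon=1$, only the standard minimax lower bound remains. Let $f_1\in\mathcal H(\beta,L/2)$ be a normal density. Put
$$f_2=f_1+\delta h^\beta k((\cdot-x)/h),\qquad h=n^{-1/(2\beta+1)},$$
where $k$ is smooth and compactly supported, $\int k=0$ and $k(0)=1$. For small $\delta$ and large $n$ we have $f_2\in\mathcal H(\beta,L)$, and the Kullback–Leibler divergence of $f_2$ from $f_1$ is $O(1/n)$.

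Each $Z_j$ is a function of its jumps. Their number has mean at most $1+\lambda$, and its law does not depend on $f$. The number of zero observations carries no information on $f$. So the divergence between the two laws of the sample is bounded, while $f_2(x)-f_1(x)=\delta h^\beta$. The two-point bound ([16], Theorem 2.2) shows that every estimator has maximal mean squared error at least a constant times $h^{2\beta}$. □
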